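\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\newcommand{\rel}{\operatorname{rel}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cg}{\mathcal{C}_g}
\newcommand{\eps}{\varepsilon}

\title{The critical dead zone for self-oscillations in discrete-time relay feedback systems with unimodal impulse response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how wide the dead zone of a relay must be in order to suppress all self-oscillations of a discrete-time relay feedback system, whatever the time delay. The linear part is assumed to be stable and strictly causal, with a nonnegative unimodal impulse response. Its order is arbitrary. Let $K$ be its static gain and $[-\chi_0,\chi_0]$ the dead zone. We prove that a self-oscillation exists for some delay if and only if no sample of the step response lies in $[K-\chi_0,\chi_0]$. In that case, a unimodal and sign-symmetric self-oscillation exists for every large delay. Above the resulting critical dead zone, the relay eventually stops switching along every trajectory. For fast sampling, the critical value is close to $K/2$, whereas sector criteria that hold for all delays cannot go below $K$. The criterion follows from a result on the global dynamics: for every delay and every $\chi_0>K/2$, a trajectory either comes to rest or its sign reversals become exactly periodic, repeating after the median time of the impulse response. We also treat fixed delays, rounding quantizers and continuous time.
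\end{abstract}

\section{Introduction}

A linear system in feedback with a relay tends to oscillate. This is exploited in PID autotuning \cite{AH}, but it is unwanted in on-off control and in loops with quantized signals \cite{Tsypkin,CMP}. The usual remedy is a dead zone, which costs steady-state accuracy. One therefore wants to know the smallest dead zone that removes \emph{all} sustained oscillations. This is a global question, because the state of rest is locally stable for every positive dead zone.

The available tools approach this question from two sides. Describing functions \cite[Chap.~7.2]{Khalil} and the Tsypkin locus \cite{Tsypkin} search for oscillations of a prescribed shape. They cannot exclude other shapes or aperiodic motion. The small-gain theorem, its version for monotone systems \cite{AS}, and multiplier criteria \cite{ZF} cover all trajectories, but give only sufficient conditions. For a plant with nonnegative impulse response and static gain $K$, they certify stability for all delays only if the half-width $\chi_0$ of the dead zone is at least $K$. Global results that use the structure of the relay include the linear matrix inequality tests in \cite{GMD} and the analysis of second-order plants in \cite{Rabi}. These concern convergence to a limit cycle in continuous time.

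For discrete time, Tong, Grussler and Chong \cite{TGC1,TGC2} proposed to study the loop by counting sign changes, in the spirit of total positivity \cite{Karlin}. They consider delayed, strictly decreasing impulse responses and a class of unimodal self-oscillations, for which they give conditions on sign-symmetry, existence and period. They leave open oscillations with more sign changes, and the passage to continuous time. Their subsequent paper \cite{TGC3} covers periodic solutions of any shape. In our setting, its condition for all periods excludes self-oscillations when $\chi_0\ge K$, and it names necessary and sufficient conditions as a goal.

The aim of this work is to give such a condition, in delay-independent form, for all plants with a nonnegative unimodal impulse response. These are the plants with an S-shaped or concave step response $F$, and they include the delayed plants of \cite{TGC1,TGC2}. We show that the critical dead zone is
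\begin{equation}\label{eq:intro}
 \chi_*=\frac K2+\min_{k}\Big|F(k)-\frac K2\Big| .
\end{equation}
If $\chi_0>\chi_*$, then every trajectory comes to rest, for every delay (Theorem~\ref{thm:absence}). This remains true if the relay is replaced by any sign-preserving device with the same dead zone and output bound. If $\chi_0<\chi_*$, then the relay itself has a unimodal self-oscillation for every large delay (Theorem~\ref{thm:exist}). Thus, when the delay is unknown, it is enough to look for unimodal oscillations.

The main step is a description of all trajectories for $\chi_0>K/2$, valid at each fixed delay (Theorem~\ref{thm:lock}). Unless a trajectory comes to rest, its sign reversals eventually repeat exactly, with opposite direction, after the time at which $F$ reaches $K/2$. No restriction is placed on the number of sign changes. The proof rests on the observation that a unimodal kernel, although not totally positive in general, diminishes variation if only output values above $K/2$ in modulus are counted.

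For a given delay, \eqref{eq:intro} is an upper bound on the critical dead zone, and we do not determine the exact value in general. We give an explicit lower bound for long delays and a second upper bound for short delays. The latter is attained, for each delay, by moving-average plants.

Several ideas used below have precedents. Sign changes serve as an integer-valued Lyapunov function in \cite{MPS}. Comparing the speeds of the two edges of a pulse is the basis of the erosion criterion for monotone automata \cite{Galperin}, and the excess of $\chi_*$ over $K/2$ is a form of lattice pinning \cite{Keener}. Our use of the extreme values of the summed input is in the spirit of Levin's bound for Volterra equations with decreasing kernels \cite{Levin}. None of these results is needed in the proofs.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:var} contains the variation-diminishing lemma. The main results and examples are in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes. All proofs are given in the Appendix.

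\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

For integers $k\le l$, let $(k:l):=\{k,\dots,l\}$. A sequence $g$ on $\Z$ is \emph{unimodal} if it is nondecreasing up to some index and nonincreasing from there on. A $P$-periodic sequence is \emph{periodically unimodal} if a suitable period consists of one nondecreasing and one nonincreasing stretch. A $P$-periodic sequence $u$ is \emph{half-wave symmetric} if $P$ is even and $u(t+P/2)=-u(t)$ for all $t$. The relay with dead zone $\chi_0\ge0$ is
\[
 \rel_{\chi_0}(u):=\begin{cases}\sign(u),&|u|>\chi_0,\\ 0,&|u|\le\chi_0,\end{cases}
\]
and $\sign(0):=0$.

\subsection{Linear Time-Invariant Systems}

A stable causal system is given by its impulse response $g\in\ell_1$. Its transfer function, convolution operator, step response and static gain are
\[
 G(z):=\sum_kg(k)z^{-k},\qquad \Cg(v)(t):=\sum_{x\in\Z}g(t-x)v(x),\qquad
 F(k):=\sum_{i\le k}g(i),\qquad K:=G(1).
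\]
We write $g(k)=g_0(k-P_d)$, where $g_0$ is causal with $g_0(0)\neq0$, and call $P_d$ the \emph{delay}. Whenever the delay is varied, $g_0$ is kept fixed.

For nonnegative $g\ne0$, the \emph{peak time} $M$ is the first index at which $g$ is maximal, and the \emph{median} $r$ is the index with
\begin{equation}\label{eq:median}
 F(r-1)<K/2\le F(r).
\end{equation}
The number $\chi_*$ in \eqref{eq:intro} can then be written as
\begin{equation}\label{eq:chistar}
 \chi_*=\min\{F(r),\,K-F(r-1)\}.
\end{equation}
It does not depend on $P_d$, and $K/2\le\chi_*\le (K+g(r))/2\le K$.

\section{Problem Statement}\label{sec:prob}

We consider the following class of plants.

\begin{ass}\label{ass:g}
The impulse response $g\in\ell_1$ is nonnegative, unimodal and not identically zero, and $P_d\ge1$.
\end{ass}

This holds for every delayed decreasing impulse response. It is preserved when first-order lags or moving averages are added in series, because convolution with a log-concave sequence preserves unimodality \cite{KG}.

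\begin{defn}[Self-oscillation]
A \emph{self-oscillation} is a nonconstant periodic solution of
\begin{equation}\label{eq:loop}
 u(t)=-\Cg(\rel_{\chi_0}(u))(t),\qquad t\in\Z .
\end{equation}
It is \emph{unimodal} if $u$ is periodically unimodal. It is \emph{sign-symmetric} if $\rel_{\chi_0}(u)$ takes the values $1$ and $-1$ equally often in a period.
\end{defn}

In contrast to \cite[Assumption~2]{TGC2}, a unimodal self-oscillation may stay in the dead zone for several consecutive samples. We also want to cover transients, aperiodic motion and imperfect relays.

\begin{defn}[Trajectory]\label{def:traj}
A \emph{generalized trajectory} is a pair $(u,v)$ such that $v(t)=0$ for $t<0$ and, for $t\ge0$,
\begin{gather}
 u(t)=-\Cg(v)(t)+e(t),\qquad\text{where } \lim_{t\to\infty}e(t)=0,\label{eq:traj}\\
 |v(t)|\le1,\qquad v(t)>0\Rightarrow u(t)\ge\chi_0,\qquad v(t)<0\Rightarrow u(t)\le-\chi_0 .\label{eq:device}
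\end{gather}
It \emph{comes to rest} if $v(t)=0$ for all large $t$. In that case $u(t)\to0$.
\end{defn}

The signal $e$ accounts for the initial state and for vanishing disturbances. Condition \eqref{eq:device} holds for $v=\rel_{\chi_0}(u)$. It also holds for a saturation with dead zone, for a relay with dropouts, and for a hysteretic three-level relay that releases at $\pm\chi_0$. Our problem is to find the values of $\chi_0$ for which all generalized trajectories come to rest, and those for which \eqref{eq:loop} has a self-oscillation.

\section{Self-oscillations via variation}\label{sec:var}

We describe a signal by the times at which it changes sign.

\begin{defn}[Lobes]
List the times $t\ge0$ with $v(t)\ne0$ in increasing order, and split the list into maximal groups on which $v$ has constant sign. These groups are the \emph{lobes} of $v$. The $n$-th lobe has sign $\eps_n$, first time $p_n$ and last time $q_n$. The $n$-th \emph{gap} is $c_n:=p_{n+1}-q_n\ge1$.
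\end{defn}

Note that $v$ may have zeros between $p_n$ and $q_n$. Under Assumption~\ref{ass:g}, the output $\Cg(v)$ can have more sign changes than $v$. The next lemma shows that this cannot happen for swings beyond half the static gain.

\begin{lem}[Variation diminishing above half the gain]\label{lem:vd}
Let $g$ satisfy Assumption~\ref{ass:g}, let $|v|\le1$ and $y=\Cg(v)$. Let $t_1<t_2<\cdots$ be finitely or infinitely many times at which $|y|>K/2$, with alternating signs of $y$. Then each $t_n$ has a \emph{source}, that is, a time $x_n<t_n$ with
\[
 v(x_n)y(t_n)>0,\qquad g(t_n-x_n)>g(t_{n-1}-x_n),\qquad g(t_n-x_n)>g(t_{n+1}-x_n),
\]
where a condition is omitted if the neighbour does not exist. Every choice of sources satisfies $x_1<x_2<\cdots$.
\end{lem}

In closed loop with $\chi_0>K/2$, the lemma assigns to each lobe an earlier lobe of opposite sign, in an order-preserving way. The proof of our first theorem follows the lobes under this assignment. We show that the gaps cannot shrink from one pass around the loop to the next, so they become constant. Each sign reversal then returns earlier than, exactly at, or later than the median time, and we show that it keeps this type in all later passes. Finally, early and late returns are excluded by examining the extreme values of $\sum_{x\le t}v(x)$.

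\section{Main Results}\label{sec:main}

\subsection{Necessary conditions for self-oscillations}

Our first result holds for every delay and for trajectories with any number of sign changes.

\begin{thm}[Locking to the median]\label{thm:lock}
Let $g$ satisfy Assumption~\ref{ass:g} and let $\chi_0>K/2$. If a generalized trajectory $(u,v)$ does not come to rest, then $v$ has infinitely many lobes, and there is an odd $m\ge1$ such that
\begin{equation}\label{eq:lock}
 p_{n+m}=p_n+r\quad\text{and}\quad q_{n+m}=q_n+r\qquad\text{for all large }n .
\end{equation}
If $u$ is a self-oscillation and $v=\rel_{\chi_0}(u)$, then this also holds for $\chi_0=K/2$.
\end{thm}

Since $m$ is odd, the pattern of sign reversals is inverted after exactly $r$ samples. The theorem makes no claim about zeros inside a lobe. A unimodal self-oscillation has no such zeros, which gives the following.

\begin{cor}\label{cor:period}
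Let $g$ satisfy Assumption~\ref{ass:g} and let $\chi_0\ge K/2$. Then every unimodal self-oscillation is half-wave symmetric, and its least period is $2r/m$ for an odd $m$.
\end{cor}

For decreasing $g_0$ with $g_0(0)\ge K/2$, we have $r=P_d$. The periods $2P_d/(2n+1)$ considered in \cite[Corollary~1]{TGC2} are then the only possible periods of unimodal self-oscillations with $\chi_0\ge K/2$.

\subsection{Absence of self-oscillations}

\begin{thm}\label{thm:absence}
Let $g$ satisfy Assumption~\ref{ass:g}. If $\chi_0>\chi_*$, then every generalized trajectory comes to rest. If $\chi_0\ge\chi_*$, then \eqref{eq:loop} has no self-oscillation.
\end{thm}

\begin{rem}
The smallest sector that contains the relay is $[0,1/\chi_0]$. If $0<\chi_0<K$, then the linear gain $1/\chi_0$ is destabilizing for all large delays. Indeed, with $z=e^{\lambda/P_d}$, the function $\chi_0+G(z)$ tends to $\chi_0+Ke^{-\lambda}$ locally uniformly in $\operatorname{Re}\lambda>0$, and the limit vanishes at $\lambda=\log(K/\chi_0)+i\pi$. Hence no criterion that is valid for the whole sector can give a delay-independent bound below $K$.
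\end{rem}

When the peak time is short compared with the settling time, a much smaller dead zone suffices. Let
\[
 \bar\chi:=\frac12\Big(g(M)+\max_t\big[F(t+2M-1)-F(t)\big]\Big).
\]
For decreasing $g_0$, this is $\bar\chi=\frac12\big(g_0(0)+\sum_{k=0}^{2P_d-2}g_0(k)\big)$.

\begin{prop}\label{prop:short}
Let $g$ satisfy Assumption~\ref{ass:g}. Then Theorem~\ref{thm:absence} also holds with $\bar\chi$ in place of $\chi_*$. If $g_0$ equals $1$ on $(0:W-1)$ and $0$ elsewhere, with $W\ge2P_d-1$ odd, then $\bar\chi=P_d$, and a self-oscillation exists for every $\chi_0\in[P_d-1,P_d)$.
\end{prop}

\subsection{Self-oscillations under time-delays}

The threshold in Theorem~\ref{thm:absence} cannot be lowered for any $g_0$ in our class.

\begin{thm}\label{thm:exist}
Let $g$ satisfy Assumption~\ref{ass:g} and let $0\le\chi_0<\chi_*$. Then, for all sufficiently large $P_d$, system \eqref{eq:loop} has a unimodal and sign-symmetric self-oscillation.
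\end{thm}

Theorems~\ref{thm:absence} and~\ref{thm:exist}, together with \eqref{eq:intro}, give the criterion announced in the introduction.

\begin{cor}[Critical dead zone]\label{cor:iff}
Let $g$ satisfy Assumption~\ref{ass:g} and let $\chi_0\ge0$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item System \eqref{eq:loop} has a self-oscillation for some delay $P_d\ge1$.
\item System \eqref{eq:loop} has a unimodal, sign-symmetric self-oscillation for every large delay.
\item $\chi_0<\chi_*$.
\item No $k\in\Z$ satisfies $K-\chi_0\le F(k)\le\chi_0$.
\end{enumerate}
\end{cor}

For $\chi_0\ge K/2$, we can quantify how close $\chi_*$ is to being exact at a given delay. Let $\tau:=\sum_{|k-r|\ge r/2}g(k)$. This number tends to zero as $P_d\to\infty$, and does so exponentially if $G$ is rational.

\begin{prop}\label{prop:long}
Let $g$ satisfy Assumption~\ref{ass:g} and let $K/2\le\chi_0<\chi_*-2\tau$. Then \eqref{eq:loop} has a half-wave symmetric self-oscillation of period $2r$.
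\end{prop}

\begin{exm}
Let $g_0(k)=a^k$ for $k\ge0$, with $0<a<1$. Then
\[
 K=\frac1{1-a},\qquad \chi_*=K\Big(\frac12+\min_{n\ge0}\Big|a^n-\frac12\Big|\Big).
\]
The describing function of the relay has maximum $2/(\pi\chi_0)$, so harmonic balance predicts the delay-independent threshold $2K/\pi$. For the two plants used in \cite{TGC2} we obtain:
\begin{center}
\begin{tabular}{c|c|c|c|c}
$a$ & median $r$ & small gain, $K$ & harmonic balance, $2K/\pi$ & exact, $\chi_*$\\ \hline
$0.1$ & $P_d$ & $1.111$ & $0.707$ & $1$\\
$0.9$ & $P_d+6$ & $10$ & $6.366$ & $5.217$
\end{tabular}
\end{center}
Thus harmonic balance can err in either direction. For $a=0.1$, $P_d=3$ and $\chi_0=0.8$, Corollary~\ref{cor:period} allows the periods $6$ and $2$, which are those observed in \cite[Example~1]{TGC2}. For $a=0.9$ and $P_d=100$, we have $\tau<0.02$, so self-oscillations exist for $5\le\chi_0\le5.17$ and do not exist for $\chi_0\ge5.22$. For $a=0.9$ and $P_d=2$, Proposition~\ref{prop:short} excludes them for $\chi_0\ge1.855$.
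\end{exm}

\begin{exm}
Unimodality cannot be dropped. For $G(z)=z^{-P_d}(1+z^{-2})$, formula \eqref{eq:intro} gives $\chi_*=1$. However, if $P_d$ is odd, then $u(t)=2(-1)^t$ is a self-oscillation for every $\chi_0<2$.
\end{exm}

\subsection{Quantizers and continuous time}

Let $Q$ denote rounding to the nearest integer, with ties rounded towards zero. With $v=Q(u)$, equation \eqref{eq:traj} describes a quantized control loop, or a recursive digital filter with one rounding operation. The small-gain bound excludes limit cycles if the coefficients $g(k)$ sum to less than $1/2$. Under Assumption~\ref{ass:g}, it suffices that they can be cut into an initial and a final group, \emph{each} with sum less than $1/2$. This is the condition $\chi_*<1/2$.

\begin{cor}\label{cor:quant}
Let $g$ satisfy Assumption~\ref{ass:g}. If $\chi_*<1/2$, then every solution of \eqref{eq:traj} with $v(t)=Q(u(t))$ for $t\ge0$ comes to rest. If $\chi_*>1/2$ and $K<3/2$, then $u=-\Cg(Q(u))$ has a nonconstant periodic solution for every large delay.
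\end{cor}

If a plant is sampled faster and faster, then $g(r)\to0$ and hence $\chi_*\to K/2$. In continuous time, the constant $1/2$ requires no assumption on the shape of $g$. We use Definition~\ref{def:traj} with $t\in\R$, measurable $v$, and $\Cg(v)(t)=\int_0^\infty g(\xi)v(t-\xi)\,d\xi$.

\begin{prop}\label{prop:ct}
Let $g\in L^1(0,\infty)$ with $\int g\ge0$. If $\chi_0>\frac12\|g\|_1$, then every generalized trajectory comes to rest. If $g\ge0$ and $0\le\chi_0<\frac12\|g\|_1$, then for every sufficiently large added delay there is a generalized trajectory that does not come to rest.
\end{prop}

\section{Conclusion}\label{sec:concl}

For stable, strictly causal plants with a nonnegative unimodal impulse response, we have found the exact dead zone that suppresses self-oscillations for all delays. It can be read from one step response, and unimodal oscillations suffice to attain it. For dead zones above half the static gain, the sign reversals of every persistent trajectory lock to the median of the impulse response. It remains to describe the dynamics for smaller dead zones, and to find classes of plants for which the critical dead zone can be computed exactly at each fixed delay.

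\appendix

\section{Auxiliary Results}

Assumption~\ref{ass:g} is in force in all but the last section of the Appendix. We often use that $g(k)\ge\min\{g(k_1),g(k_2)\}$ for $k_1\le k\le k_2$.

For $\chi>0$, we call $v:\Z\to[-1,1]$ \emph{$\chi$-persistent} if $v(t)=0$ for $t<0$, $v(t)\ne0$ infinitely often, and $y=\Cg(v)$ satisfies, for all large $t$,
\begin{equation}\label{eq:pers}
 v(t)>0\ \Rightarrow\ y(t)<-\chi,\qquad v(t)<0\ \Rightarrow\ y(t)>\chi .
\end{equation}
Setting $v$ to zero before a fixed time changes $y(t)$ by $o(1)$ as $t\to\infty$. It therefore preserves persistence, with any smaller positive constant. We note two facts.
\begin{enumerate}[label=(P\arabic*)]
\item If a generalized trajectory does not come to rest, then $v$ is $\chi$-persistent for every $\chi\in(0,\chi_0)$.
\item If $u$ is a self-oscillation, then $\rel_{\chi_0}(u)$, set to zero for $t<0$, is $\chi$-persistent for some $\chi>\chi_0$. This is because $u$ takes only finitely many values.
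\end{enumerate}

\begin{lem}\label{lem:cross}
Let $t<t'$ and $\kappa(x):=g(t'-x)-g(t-x)$. If $\kappa(a)<0<\kappa(b)$, then $a<b$.
\end{lem}
\begin{proof}
We have $\kappa(x)\le0$ for $x\le t-M$ and $\kappa(x)\ge0$ for $x\ge t'-M$. On $(t-M:t'-M)$, the term $g(t'-x)$ is nondecreasing and $g(t-x)$ is nonincreasing, so $\kappa$ is nondecreasing.
\end{proof}

\begin{lem}\label{lem:bounded}
A $\chi$-persistent sequence has infinitely many lobes, and $q_{n+1}-q_n$ is bounded. In particular, the gaps $c_n$ are bounded.
\end{lem}
\begin{proof}
Choose $R$ with $K-F(R)\le\chi$. If $t$ is large and $v(t)\ne0$, then \eqref{eq:pers} forces one of $v(t-1),\dots,v(t-R)$ to have the opposite sign. Both claims follow.
\end{proof}

\begin{lem}\label{lem:record}
Let $v$ be $\chi$-persistent, $\delta>0$ and $R\ge1$. Then neither of the following statements is true.
\begin{enumerate}[label=(\alph*)]
\item For every large $n$, there is $i\in(0:R-1)$ with $\eps_n\sum_{k=0}^iv(q_n-k)\le-\delta$.
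\item For every large $n$, there is $i\in(0:R-1)$ with $\eps_{n+1}\sum_{k=0}^iv(p_{n+1}+k)\le-\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $w(t):=\sum_{x\le t}v(x)$, $W_n:=w(q_n)$ and $N:=R+1$. The sequence $w$ is monotone on each $(q_{n-1}:q_n)$, and $W_n-W_{n-1}$ has sign $\eps_n$. Let $D_n$ be the difference between the largest and the smallest of $W_{n-N},\dots,W_{n-1}$. It is nonnegative, and it is bounded by Lemma~\ref{lem:bounded}.

Suppose (a) holds and let $n$ be large. If $\eps_n=1$, then $w\ge W_n+\delta$ at some time in $(q_n-R:q_n)\subset(q_{n-R}:q_n)$. By monotonicity, one of $W_{n-R},\dots,W_{n-1}$ is at least $W_n+\delta$. If $\eps_n=-1$, then $W_n<W_{n-1}$, and we apply the previous case to $n-1$. Together with the same argument for $-v$, this gives
\begin{equation}\label{eq:inside}
 \min_{1\le k\le N}W_{n-k}+\delta\le W_n\le\max_{1\le k\le N}W_{n-k}-\delta .
\end{equation}
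Applying \eqref{eq:inside} successively to $n,\dots,n+N-1$ yields $D_{n+N}\le D_n-2\delta$ for all large $n$, which is impossible.

Suppose (b) holds. If $\eps_{n+1}=-1$, then $w\ge W_n+\delta$ at some time in $(q_n:q_{n+R})$, so one of $W_{n+1},\dots,W_{n+R}$ is at least $W_n+\delta$. If $\eps_{n+1}=1$, then $W_n<W_{n+1}$, and we apply the previous case to $n+1$. Thus \eqref{eq:inside} holds with $W_{n+k}$ in place of $W_{n-k}$. This yields $D_n\le D_{n+N}-2\delta$ for all large $n$, which contradicts boundedness.
\end{proof}

\section{Proof of Lemma~\ref{lem:vd}}

By symmetry, let $y(t_n)>K/2$. Put $A:=\{x:v(x)>0\}$. Then
\[
 \sum_{x\in A}g(t_n-x)v(x)>K/2 .
\]
For a neighbour $t=t_{n\pm1}$, we use $v\ge-1$ outside $A$ and $1+v\ge2v$ on $A$ to get
\[
 -\frac K2>y(t)\ge\sum_{x\in A}g(t-x)\big(1+v(x)\big)-K\ge2\sum_{x\in A}g(t-x)v(x)-K .
\]
Hence $\sum_{x\in A}g(t_{n\pm1}-x)v(x)<K/4$, and some $x_n\in A$ satisfies
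\[
 g(t_n-x_n)>g(t_{n-1}-x_n)+g(t_{n+1}-x_n),
\]
with missing terms omitted. In particular $g(t_n-x_n)>0$, so $x_n<t_n$, and $x_n$ is a source. For any choice of sources, $\kappa(x)=g(t_{n+1}-x)-g(t_n-x)$ satisfies $\kappa(x_n)<0<\kappa(x_{n+1})$. Lemma~\ref{lem:cross} gives $x_n<x_{n+1}$. \hfill$\Box$

\section{Proof of Theorems~\ref{thm:lock} and~\ref{thm:absence}}

By (P1), (P2) and $\chi_*\ge K/2$, both theorems follow from this claim:
\begin{quote}
\emph{If $\chi>K/2$ and $v$ is $\chi$-persistent, then \eqref{eq:lock} holds for an odd $m\ge1$, and $\chi\le\chi_*$.}
\end{quote}
Let $y=\Cg(v)$. By Lemma~\ref{lem:bounded}, $v$ has infinitely many lobes. Whenever a single index $n$ is considered, we assume that $\eps_n=-1$. The other case follows by changing the sign of $v$.

\paragraph{Step 1: matching the lobes.}
For each large $k$, choose a time $t_k$ in lobe $k$. By \eqref{eq:pers}, Lemma~\ref{lem:vd} applies to these times. Choose sources $x_k$, and let $\pi(k)$ be the index of the lobe containing $x_k$. Since $x_k<t_k$ and $v(x_k)$ has sign $-\eps_k$, the number $k-\pi(k)$ is positive and odd. The sources increase and alternate in sign, so $\pi$ is strictly increasing. Hence $k-\pi(k)$ is nonincreasing, and it equals a fixed odd $m$ for all large $k$.

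Now fix a large $n$. Replace $t_{n+m}$ by $q_{n+m}$ and $t_{n+m+1}$ by $p_{n+m+1}$. Each $x_k$ with $k\notin(n+m-1:n+m+2)$ remains a source. Choose new sources for the other four indices. Their lobe indices increase strictly and lie strictly between $\pi(n+m-2)=n-2$ and $\pi(n+m+3)=n+3$. So they are $n-1,n,n+1,n+2$. Put
\[
 t:=q_{n+m},\qquad c:=c_{n+m},\qquad \kappa(x):=g(t+c-x)-g(t-x).
\]
By the definition of a source, $\kappa$ is negative at some time in lobe $n$ and positive at some time in lobe $n+1$.

\paragraph{Step 2: the gaps do not shrink.}
Let $\alpha$ be the largest $x\le q_n$ with $\kappa(x)<0$, and let $\beta$ be the smallest $x\ge p_{n+1}$ with $\kappa(x)>0$. By Step~1, $\alpha\ge p_n$ and $\beta\le q_{n+1}$. We have $\kappa(x)v(x)\le0$ for $\alpha<x<\beta$. Indeed, $\kappa\ge0\ge v$ for $\alpha<x\le q_n$, $v=0$ for $q_n<x<p_{n+1}$, and $\kappa\le0\le v$ for $p_{n+1}\le x<\beta$. By Lemma~\ref{lem:cross}, $\kappa(x)\le0$ for $x\le\alpha$ and $\kappa(x)\ge0$ for $x\ge\beta$.

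Lobe $n+m$ is positive, so $y(t)<-\chi$ and $y(t+c)>\chi$. Therefore
\begin{equation}\label{eq:windows}
 K<y(t+c)-y(t)=\sum_x\kappa(x)v(x)\le-\sum_{x\le\alpha}\kappa(x)+\sum_{x\ge\beta}\kappa(x)
 =\sum_{k=t-\alpha}^{t-\alpha+c-1}g(k)+\sum_{k=t-\beta+1}^{t-\beta+c}g(k).
\end{equation}
The last two ranges of summation must overlap, because the total mass of $g$ is $K$. This means that $\beta-\alpha\le c$. Hence
\[
 c_n\le\beta-\alpha\le c_{n+m}.
\]
The gaps are bounded integers, so $c_{n+m}=c_n$ for all large $n$. For these $n$, we have $\alpha=q_n$ and $\beta=p_{n+1}$.

Define the \emph{return time}
\[
 j_n:=q_{n+m}-q_n=p_{n+m+1}-p_{n+1}.
\]
With $j=j_n$ and $c=c_n$, the signs of $\kappa$ found above become
\begin{equation}\label{eq:signs}
 g(k+c)\le g(k)\quad\text{for }k\ge j,\qquad\quad g(k-c)\le g(k)\quad\text{for }k\le j,
\end{equation}
and both inequalities are strict at $k=j$. We claim that
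\begin{equation}\label{eq:near}
 |j_n-M|<c_n\qquad\text{and}\qquad|j_n-r|<c_n .
\end{equation}
The first bound follows from unimodality and the two strict inequalities. For the second, write \eqref{eq:windows} as
\[
 K<\big[F(j+c-1)-F(j-1)\big]+\big[F(j)-F(j-c)\big].
\]
If $j+c\le r$, then each bracket is at most $F(r-1)$. If $j-c\ge r$, then each is at most $K-F(r)$. Both cases contradict \eqref{eq:median}.

\paragraph{Step 3: early and late returns persist.}
We show that
\begin{equation}\label{eq:type}
 \sign(j_{n+m}-r)=\sign(j_n-r)\qquad\text{for all large }n .
\end{equation}
Let $v'(x):=-v(x+r)$, and give the index $n$ to the lobe of $v'$ that comes from lobe $n+m$ of $v$. This lobe has sign $\eps_n$ and last time $q_n'=q_n+j_n-r$. The next one starts at $p'_{n+1}=q_n'+c_n$. By \eqref{eq:near},
\begin{equation}\label{eq:order}
 \max\{q_n,q_n'\}<\min\{p_{n+1},p'_{n+1}\}\qquad\text{for all large }n .
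\end{equation}
Thus a late lobe of $v$ can meet only the lobe of $v'$ with the same index, and
\begin{equation}\label{eq:agree}
 v(x)v'(x)\ge0\qquad\text{for all large }x .
\end{equation}

Fix a large $n$ with $\eps_n=-1$, and let $c=c_n$. Let $(\tilde v,a,k)$ be either of the triples $(v,q_n,j_n)$ and $(v',q'_n,j_{n+m})$. In both cases, lobe $n$ of $\tilde v$ ends at $a$, lobe $n+1$ starts at $a+c$, \eqref{eq:signs} holds with this $k$ in the role of $j$, and
\begin{equation}\label{eq:edges}
 \Cg(\tilde v)(a+k)<-\chi,\qquad \Cg(\tilde v)(a+k+c)>\chi .
\end{equation}
For the second triple, \eqref{eq:edges} is \eqref{eq:pers} at the times $q_{n+2m}$ and $p_{n+2m+1}$.

Suppose that \eqref{eq:type} fails at $n$. Label the two triples $(v_1,a_1,k_1)$ and $(v_2,a_2,k_2)$ so that $k_1\le r\le k_2$ and $k_1<k_2$. Put $s_1:=a_1+k_1+c$ and $s_2:=a_2+k_2$. Depending on which triple comes first, either
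\[
 a_1-a_2=r-k_1,\quad s_1-s_2=c-(k_2-r),\qquad\text{or}\qquad a_1-a_2=k_2-r,\quad s_1-s_2=c-(r-k_1).
\]
By \eqref{eq:near}, both cases give $a_2\le a_1$ and $0<s_1-s_2\le c$. By \eqref{eq:edges},
\begin{equation}\label{eq:sumf}
 2\chi<\sum_xf(x),\qquad f(x):=g(s_1-x)v_1(x)-g(s_2-x)v_2(x).
\end{equation}
Wherever \eqref{eq:agree} holds, $f(x)\le\max\{g(s_1-x),g(s_2-x)\}$. The remaining $x$ lie in a fixed left half-line and contribute $o(1)$ as $n\to\infty$. We consider three ranges.
\begin{itemize}
\item Let $x\le a_2$ and $l:=s_1-c-x$. Then $l\ge k_1$ and $l\le s_2-x\le l+c$. By unimodality and \eqref{eq:signs},
\[
 g(s_2-x)\ge\min\{g(l),g(l+c)\}=g(l+c)=g(s_1-x).
\]
\item Let $x\ge a_1+c$ and $l:=s_2+c-x$. Then $l\le k_2$ and $l-c\le s_1-x\le l$. In the same way,
\[
 g(s_1-x)\ge\min\{g(l-c),g(l)\}=g(l-c)=g(s_2-x).
\]
\item Let $a_2<x<a_1+c$. By \eqref{eq:order}, lobe $n-1$ of $v_1$ ends before $a_2$, and lobe $n+2$ of $v_2$ starts after $a_1+c$. Hence $v_1(x)\le0\le v_2(x)$, and $f(x)\le0$.
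\end{itemize}
Inserting these bounds into \eqref{eq:sumf} gives
\[
 2\chi<\sum_{x\le a_2}g(s_2-x)+\sum_{x\ge a_1+c}g(s_1-x)+o(1)=K-F(k_2-1)+F(k_1)+o(1)\le K+o(1).
\]
This is impossible for large $n$, which proves \eqref{eq:type}.

So $\sign(j_n-r)$ is eventually $m$-periodic in $n$. If it is not eventually constant, then there are arbitrarily large $n$ with $\sign(j_n-r)>\sign(j_{n+1}-r)$. For such an $n$, we have $j_{n+im}>j_{n+1+im}$ for all $i\ge0$. Then the positive integers $q_{n+1+im}-q_{n+im}$ decrease strictly in $i$, which is impossible. Hence $\sign(j_n-r)$ is eventually constant.

\paragraph{Step 4: the return time is the median.}
Let $j=j_n$ and $c=c_n$. Split the convolution sums for $y(p_{n+1}+j)$ and $y(q_n+j)$ into the parts $x\le q_n$ and $x\ge p_{n+1}$. In each sum, bound one part using $|v|\le1$. By \eqref{eq:pers}, we obtain for either sign of $\eps_n$
\begin{align}
 -\eps_n\sum_{i\ge0}g(j+c+i)\,v(q_n-i)&>\chi-F(j),\label{eq:E}\\
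 -\eps_{n+1}\sum_{i\ge0}g(j-c-i)\,v(p_{n+1}+i)&>\chi-\big(K-F(j-1)\big).\label{eq:L}
\end{align}
By \eqref{eq:near}, $j-c<M<j+c$. So in both sums the weights are nonincreasing in $i$. In \eqref{eq:E} they are at most $g(M+i)$, and in \eqref{eq:L} they vanish for $i\ge M$.

Suppose that the right-hand side of \eqref{eq:E} is at least some $\eta>0$ for all large $n$. Choose $R\ge M$ with $\sum_{i\ge R}g(M+i)\le\eta/2$. Then the terms with $i<R$ add up to at least $\eta/2$. By summation by parts, one of the sums $-\eps_n\sum_{k=0}^iv(q_n-k)$ with $i<R$ is at least $\eta/(2g(M))$. This contradicts Lemma~\ref{lem:record}(a). The same argument applies to \eqref{eq:L}, with Lemma~\ref{lem:record}(b). Since $F$ is nondecreasing, we conclude for every $k\in\Z$:
\begin{equation}\label{eq:final}
 \begin{aligned}
 j_n\le k\ \text{ for all large }n\quad&\Longrightarrow\quad\chi\le F(k),\\
 j_n\ge k\ \text{ for all large }n\quad&\Longrightarrow\quad\chi\le K-F(k-1).
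 \end{aligned}
\end{equation}
If $j_n<r$ for all large $n$, then $\chi\le F(r-1)<K/2$. If $j_n>r$ for all large $n$, then $\chi\le K-F(r)\le K/2$. Both contradict $\chi>K/2$. By Step~3, $j_n=r$ for all large $n$, which is \eqref{eq:lock}. Finally, \eqref{eq:final} with $k=r$ and \eqref{eq:chistar} give $\chi\le\chi_*$. \hfill$\Box$

\section{Proof of Corollary~\ref{cor:period}}

Let $u$ be a unimodal self-oscillation with least period $P$, and let $v=\rel_{\chi_0}(u)$. By unimodality and Lemma~\ref{lem:bounded}, $v$ has one positive and one negative lobe per period, and each is an interval. Hence $q_{n+2}=q_n+P$, and \eqref{eq:lock} gives $mP=2r$ and $v(t+r)=-v(t)$ for all $t$. It follows that $u(t+r)=-u(t)$. Since $m$ is odd, $P$ is even and $r\equiv P/2\pmod P$. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:short}}

For $0<\theta<g(M)$, the sets $I_\theta:=\{k:g(k)>\theta\}$ are nested finite intervals containing $M$, and
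\begin{equation}\label{eq:layer}
 \Cg(v)(t)=\int_0^{g(M)}\sum_{k\in I_\theta}v(t-k)\,d\theta,\qquad
 2\bar\chi=\int_0^{g(M)}\min\{|I_\theta|+1,\,2M\}\,d\theta .
\end{equation}
For the second formula, note that some interval of length $2M-1$ contains, or is contained in, every $I_\theta$. By (P1) and (P2), it suffices to derive a contradiction from a $\chi$-persistent $v$ with $\chi>\bar\chi$. Let $y=\Cg(v)$.

Let $c:=\liminf c_n$, which is finite by Lemma~\ref{lem:bounded}. After setting an initial part of $v$ to zero and lowering $\chi$ slightly, any two samples of opposite sign are at least $c$ apart. Put $z(x):=v(x+c)-v(x)$. The sum of $z$ over an interval $I$ telescopes, so it is at most $2c$. Moreover, $z(x)>1$ requires $v(x)<0<v(x+c)$, and two such $x$ are at least $2c$ apart. So the sum is at most $|I|+1$ if $|I|\le2c$. The same bounds hold for $-z$. For a large $n$ with $c_n=c$, we obtain
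\[
 2\chi<|y(q_n+c)-y(q_n)|\le\int_0^{g(M)}\min\{|I_\theta|+1,\,2c\}\,d\theta .
\]
By \eqref{eq:layer}, this forces $c\ge M+1$.

Let $\eta:=\chi-\bar\chi$, and choose $R>M$ with $\int_0^{g(R)}|I_\theta|\,d\theta\le\eta/2$. Let $n$ be large, $t=q_n$ and, by symmetry, $\eps_n=1$. Put
\[
 E:=\max\Big\{0,\ \max_{0\le i<R}\Big(-\sum_{k=0}^iv(t-k)\Big)\Big\}.
\]
Fix $\theta\in(g(R),g(M))$, so that $I_\theta=(a:b)$ with $1\le a\le M\le b<R$. Let
\[
 D:=\sum_{k=0}^{a-1}v(t-k),\qquad \Sigma:=-\sum_{k=a}^bv(t-k).
\]
Since $v(t)>0$ and $c>M$, we have $v(t-k)\ge0$ for $k\in(0:M)$. Thus $0<D\le M$, and $v(t-k_0)>0$ for some $k_0$ with $D-1\le k_0\le a-1$. A negative sample $v(t-k)$ with $k\ge0$ must then have $k\ge k_0+c\ge D+M$. Hence $\Sigma\le\max\{0,|I_\theta|-D\}$. By the definition of $E$, also $\Sigma\le D+E$. Together,
\[
 \Sigma\le E+\min\{M,\,|I_\theta|/2\}.
\]
Integration over $\theta$ gives $\chi<-y(t)\le g(M)E+\bar\chi+\eta/2$. So $E\ge\eta/(2g(M))$ for all large $n$, which contradicts Lemma~\ref{lem:record}(a).

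For the second claim, $M=P_d$ and $\bar\chi=P_d$. Let $v$ consist of alternating pulses of height $\pm1$ and length $(W+1)/2\ge P_d$, separated by $P_d-1$ zeros. Its period is $W+2P_d-1$ and its mean is zero. Therefore
\[
 u(t):=-\Cg(v)(t)=\sum_{|i|<P_d}v(t+i).
\]
If $v(t)=\pm1$, then this window contains at least $P_d$ samples of the same pulse and none of another, so $\pm u(t)\ge P_d$. If $v(t)=0$, then the two halves of the window contribute with opposite signs, so $|u(t)|\le P_d-1$. Hence $v=\rel_{\chi_0}(u)$ for $\chi_0\in[P_d-1,P_d)$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:exist}}

Let $F_0$, $r_0$ and $M_0$ be the step response, median and peak time of $g_0$.

\paragraph{Step 1: a single sign reversal.}
For $c\ge1$, consider the input that equals $-1$ for $x\le0$, $0$ for $0<x<c$, and $1$ for $x\ge c$. The response of $g_0$ to it is
\[
 \phi_c(k)=F_0(k-c)+F_0(k-1)-K .
\]
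It is nondecreasing in $k$, with $\phi_c(0)=-K$ and limit $K>\chi_0$. If $g_0$ has finite support, put $\psi:=\rel_{\chi_0}$. Otherwise put $\psi(s):=\lim_{\rho\downarrow0}\rel_{\chi_0}(s+\rho)$. Let $J(c)\ge0$ be the last $k$ with $\psi(\phi_c(k))=-1$, and let $N(c)$ be the first $k$ with $\psi(\phi_c(k))=1$. The gap produced by the relay is $\Gamma(c):=N(c)-J(c)\ge1$.

Since $\phi_c(k-1)\le\phi_{c+1}(k)\le\phi_c(k)$, each of $J$ and $N$ increases by $0$ or $1$ when $c$ increases by $1$. By $\chi_0<\chi_*$ and \eqref{eq:chistar}, we have for large $c$
\[
 \phi_c(r_0)=F_0(r_0-1)-K<-\chi_0,\qquad \phi_c(r_0+c)=F_0(r_0)+F_0(r_0+c-1)-K>\chi_0,
\]
and hence $\Gamma(c)\le c$.

Let $c$ be the smallest positive integer with $\Gamma(c)\le c$. If $\Gamma(c)=c$, put $c':=c$. Otherwise $c\ge2$ and $c\le\Gamma(c-1)\le\Gamma(c)+1\le c$, and we put $c':=c-1$. In this second case, $\Gamma$ drops by one from $c'$ to $c$, which forces $N(c)=N(c')$. So in both cases
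\begin{equation}\label{eq:cycle}
 \Gamma(c)=c',\qquad\Gamma(c')=c,\qquad N(c)=N(c').
\end{equation}

\paragraph{Step 2: the periodic solution.}
Let $c_n$, $n\in\Z$, alternate between $c$ and $c'$. Define $q_0:=0$ and
\[
 q_{n+1}:=q_n+P_d+J(c_n),\qquad p_{n+1}:=q_n+c_n .
\]
For large $P_d$, let $v=(-1)^n$ on $(p_n:q_n)$ and $v=0$ elsewhere. This sequence is periodic. By \eqref{eq:cycle}, all its lobes have the same length $P_d+N(c)-c-c'+1$, so the values $1$ and $-1$ occur equally often. Let $y=\Cg(v)$.

Every time can be written as $t=q_n+P_d+k$ with $k\in(0:q_{n+1}-q_n)$. By symmetry, let lobe $n$ be negative. The value $y(t)$ depends only on $v(x)$ for $x\le q_{n+1}$, and
\[
 y(t)=\phi_{c_n}(k)+\rho,\qquad \rho:=\sum_{x<p_n}g_0(q_n+k-x)\big(1+v(x)\big).
\]
If $g_0$ has finite support, then $\rho=0$ for large $P_d$. Otherwise $g_0$ is positive at all $k\ge0$, so $\rho>0$, and $\rho\to0$ uniformly in $n$ and $k$ as $P_d\to\infty$. Only finitely many $k\ge0$ satisfy $\phi_{c_n}(k)\le\chi_0$. Hence, for large $P_d$, we have $\rel_{\chi_0}(y(t))=\psi(\phi_{c_n}(k))$ for all $k$ in the range. There are three cases.
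\begin{itemize}
\item If $k\le J(c_n)$, then $\rel_{\chi_0}(y(t))=-1$ and $p_{n+1}\le t\le q_{n+1}$.
\item If $J(c_n)<k<N(c_n)$, then $\rel_{\chi_0}(y(t))=0$ and $q_{n+1}<t<p_{n+2}$.
\item If $k\ge N(c_n)$, then $\rel_{\chi_0}(y(t))=1$ and $p_{n+2}\le t\le q_{n+2}$.
\end{itemize}
In each case $\rel_{\chi_0}(y(t))=-v(t)$. So $u:=-y$ is a sign-symmetric self-oscillation.

\paragraph{Step 3: unimodality.}
Let $t$, $n$ and $k$ be as in Step~2, with $k\ge1$. Summing over the jumps of $v$ gives
\[
 y(t)-y(t-1)=\sum_{l\le n}(-1)^{n-l}\gamma_l,\qquad
 \gamma_l:=g_0(q_n+k-q_l-1)+g_0(q_n+k-p_{l+1}).
\]
For large $P_d$ and $l<n$, both arguments in $\gamma_l$ exceed $M_0$. Hence $\gamma_{n-1}\ge\gamma_{n-2}\ge\cdots$. If $k\ge c_n+M_0$, then $\gamma_n\ge\gamma_{n-1}$ for the same reason. For the finitely many remaining $k$, this inequality also holds once $P_d$ is large. Indeed, if $g_0$ has finite support, then $\gamma_{n-1}=0$. Otherwise $\gamma_n\ge g_0(k-1)>0$, while $\gamma_{n-1}\to0$ as $P_d\to\infty$.

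The alternating series is therefore nonnegative, and $y$ is nondecreasing on $(q_n+P_d:q_{n+1}+P_d)$. By symmetry, it is nonincreasing on the next such interval. These two intervals make up one period. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:long}}

Let $b:=\lfloor(r-1)/2\rfloor$. Define $v=1$ on $(0:b)$, $v(t)=0$ for $b<t<r$, and $v(t+r)=-v(t)$. The pulses have length $b+1$ and are separated by at least $b$ zeros. We have
\[
 u(t):=-\Cg(v)(t)=\sum_ig(r+i)v(t-i).
\]
Let $\tilde u(t)$ be the part of this sum with $|i|\le b$. Then $|u-\tilde u|\le\tau$.

For $t\in(0:b)$, we have $\tilde u(t)=F(r+t)-F(r+t-b-1)$. By Lemma~\ref{lem:cross}, the increments of this expression never pass from negative to positive. So its minimum is attained at $t=0$ or $t=b$, and it is at least $\chi_*-\tau$ by \eqref{eq:chistar}. Hence $u(t)\ge\chi_*-2\tau>\chi_0$.

For $b<t<r$, the terms of $\tilde u(t)$ with $i>0$ are nonnegative, those with $i<0$ are nonpositive, and the term with $i=0$ vanishes. Hence
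\[
 |u(t)|\le\max\{K-F(r),F(r-1)\}+\tau=K-\chi_*+\tau<K-\chi_0\le\chi_0 .
\]
Thus $v=\rel_{\chi_0}(u)$. \hfill$\Box$

\section{Proof of Corollary~\ref{cor:quant}}

Let $\chi_*<1/2$. Then $K<1$, and $|v(t)|\le K\max_{x<t}|v(x)|+|e(t)|+1/2$ shows that $v$ is bounded. Suppose that the integer $A:=\limsup|v(t)|$ is positive, and choose $t_0\ge0$ with $|v(t)|\le A$ for $t\ge t_0$. Put $\tilde v(t):=\sign(v(t))$ if $t\ge t_0$ and $|v(t)|=A$, and $\tilde v(t):=0$ otherwise. Then $|v(t)-\tilde v(t)|\le A-1$ for $t\ge t_0$. At the times with $\tilde v(t)=\pm1$, we have $\pm u(t)\ge A-1/2$, and therefore
\[
 \mp\,\Cg(\tilde v)(t)\ge A-\tfrac12-(A-1)K-o(1)\ge\tfrac12-o(1).
\]
So $\tilde v$ is $\chi$-persistent for every $\chi\in(\chi_*,1/2)$. This contradicts the claim established in the proof of Theorems~\ref{thm:lock} and~\ref{thm:absence}.

If $\chi_*>1/2$, then Theorem~\ref{thm:exist} with $\chi_0=1/2$ gives a self-oscillation $u$ for every large delay. If $K<3/2$, then $|u|<3/2$, so $Q(u)=\rel_{1/2}(u)$. \hfill$\Box$

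\section{Proof of Proposition~\ref{prop:ct}}

Choose $\chi$ with $\frac12\|g\|_1<\chi<\chi_0$, and suppose that $v$ does not come to rest. The function $y=\Cg(v)$ is uniformly continuous and satisfies \eqref{eq:pers} for large $t$. Since $\int g\ge0$, the negative part $g^-$ of $g$ has norm at most $\frac12\|g\|_1$. Choose $R$ with $\|g^-\|_1+\int_R^\infty|g|\le\chi$. If $v\ge0$ on $[t-R,t]$, then $y(t)\ge-\chi$, and symmetrically for $v\le0$. So every late nonzero value of $v$ is preceded, within time $R$, by a value of opposite sign. Hence
\[
 c:=\lim_{T\to\infty}\ \inf\{t'-t:\ T\le t<t',\ v(t)v(t')<0\}
\]
is finite.

Let $\zeta:=\chi-\frac12\|g\|_1$. Choose $\eta>0$ such that $|y(t')-y(t)|\le\zeta$ whenever $|t'-t|\le2\eta$. Late pairs with $v(t)v(t')<0$ satisfy $|y(t')-y(t)|>2\chi$, so $c\ge2\eta$. For large $x$, the values $v(x)$ and $v(x+c-\eta)$ do not have opposite signs, so they differ by at most $1$. Therefore
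\[
 \limsup_{t\to\infty}|y(t+c-\eta)-y(t)|\le\|g\|_1 .
\]
There are arbitrarily late pairs with $v(t)v(t')<0$ and $|t'-t-c|\le\eta$. They give $2\chi\le\|g\|_1+\zeta=2\chi-\zeta$, a contradiction.

For the second claim, let $g\ge0$ include the added delay, and let $r$ be the first time with $\int_0^rg=\frac12\|g\|_1$. Define $v=1$ on $[0,r/2]$, $v=0$ on $(r/2,r)$, and $v(t+r)=-v(t)$. Then
\[
 u(t):=-\Cg(v)(t)=\int g(r+\xi)v(t-\xi)\,d\xi .
\]
Let $t\in[0,r/2]$. On $[t-r/4,t+r/4]$, the function $v$ is nonnegative, and it equals $1$ on one half of this interval. Hence
\[
 u(t)\ge\tfrac12\|g\|_1-2\int_{|\xi|>r/4}g(r+\xi)\,d\xi .
\]
The integral tends to zero as the delay grows, so \eqref{eq:device} holds for all large delays. Restricting $v$ to $t\ge0$, and absorbing its past into $e$, gives a generalized trajectory that does not come to rest. \hfill$\Box$

\end{document}
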